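# Maximum bias of Pearson correlation on rating scales: Exact results when response bias depends on the true answers

Claude

*Autonomous unpublished manuscript*

## Abstract

Respondents who fake or answer carelessly need not be a random subset of a sample. We determine the maximum bias of Pearson's correlation when both the decision to misreport and the reported answer may depend on the true answer. The result holds for every distribution on a finite set of answers, provided that misreporting cannot make a variable constant. It covers Huber contamination, adversarial replacement, and restricted behavior such as faking in one direction. We give an exact variational formula in three scalar variables and a finite description of a worst case. For equal variances, opposite means, and an explicit range of contamination fractions, we obtain a closed-form bound on the upward bias, attained when misreporting is unrestricted and enough mass can be taken from one extreme cell. For Huber contamination, we show that the formula of Welz, Archimbaud and Alfons (2023) understates the bias at all but at most two contamination fractions, unless the distribution lies in one of three special families. We also bound sharply how far selection can lower the prevalence needed to reverse the sign of a correlation.

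## 1 Introduction

Correlations between rating-scale responses underlie much of questionnaire research, so it matters how far inaccurate respondents can move them. Welz et al. (2023, Theorem 1) address this question with a formula for the maximum bias of Pearson's correlation. They assume that inaccurate respondents are drawn independently of their true answers, and their formula splits these respondents evenly between two opposite corners of the response table.

We remove the independence assumption and solve the resulting problem on the discrete table itself. Theorem 1 gives the exact maximum bias for any model distribution, any cap on the probability of misreporting, and any rule on which false answers are available, as long as both variances stay positive. Theorem 2 gives a closed form under conditions on the marginal moments and the contamination fraction. Proposition 1 shows that the even split is generically not the worst case even under independence, so the earlier formula needs correction.

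Selection can change the order of magnitude of the problem. Suppose that randomly drawn inaccurate respondents need odds $o$ to erase a positive correlation. Selected ones need a fraction of at least $o^2/4$, and this bound is asymptotically attained as $o\to0$. Proposition 2 gives the best possible bound for every $o$.

## 2 Literature

### 2.1 Selection into Response Bias

Carelessness is related to personality (Bowling et al., 2016), which is often the quantity being measured. Horowitz & Manski (1995) distinguish *contaminated* sampling, where the occurrence of errors is independent of the true values, from *corrupted* sampling, where it need not be. They bound parameters that respect stochastic dominance, and Stoye (2010) treats measures of spread. Our cap on the probability of misreporting interpolates between the two sampling schemes, in the spirit of Tan's (2006) sensitivity model.

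### 2.2 Worst-Case Behavior of Correlations

The closest predecessor of Welz et al. (2023) is Raymaekers & Rousseeuw (2021, Proposition 2), who find the maximum bias under Huber contamination for bounded, centered variables with a common marginal distribution. Harary (2024) finds the largest change in a sample correlation caused by one new point in a rectangle. In all three papers the contamination is added without selecting which observations it displaces.

Moitra & Rohatgi (2022) decide in polynomial time, in fixed dimension, whether deleting a given mass can make a regression coefficient zero. We borrow their idea of dualizing and then enumerating orderings of the observations. We also use the sum-and-difference representation of correlation (Gnanadesikan & Kettenring, 1972) and the reduction of a bounded pair to a binary pair with the same covariance (Hössjer & Sjölander, 2021). For binary pairs, Proposition 2(b) is related to the transport distances to independence computed by Çelik et al. (2020).

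## 3 Methodology

### 3.1 Robust Statistics

Let $S\subset[-1,1]^2$ be a finite set of possible answers, called *cells*. The true answers $(X,Y)$ follow a distribution $F$ on $S$ with cell probabilities $f(z)$. An inaccurate respondent with true answer $z$ may report any element of a given set $A(z)\subseteq S$, where $z\in A(z)$. Fix a contamination fraction $\varepsilon\in(0,1)$ and a cap $\kappa\in[\varepsilon,1]$ on the probability of being inaccurate given the true answer. We write $\Delta_z$ for the point mass at $z$.

**Definition 1 (Contamination class).** A *plan* consists of masses $\pi(z,z')\ge0$, for $z\in S$ and $z'\in A(z)$, such that
$$R(z):=\sum_{z'}\pi(z,z')\le\kappa f(z),\qquad \sum_zR(z)=\varepsilon .$$
The class $\mathcal F$ consists of the distributions $G=F+\sum_{z,z'}\pi(z,z')(\Delta_{z'}-\Delta_z)$ generated by plans.

Since $z\in A(z)$, the class also includes the effect of moving less mass than $\varepsilon$. We call it *unrestricted* if $A(z)=S$ for all $z$. Its members are then
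$$G=F-R+\varepsilon H,\qquad 0\le R\le\kappa F,\quad R(S)=\varepsilon,\tag{1}$$
where $H$ is any distribution on $S$. Two unrestricted cases are classical:

- For $\kappa=\varepsilon$ we obtain $G=(1-\varepsilon)F+\varepsilon H$, the *Huber class* (Huber, 1964).
- For $\kappa=1$ we obtain the total variation ball of radius $\varepsilon$, which we call the *replacement class*.

Faking good is a restricted case, in which $A(z)$ contains the cells that are at least as large as $z$ in both coordinates.

### 3.2 Setup

Write $T(G)=\operatorname{Cor}_G[X,Y]$ and $\rho=T(F)$. Under $F$, the means are $\mu_X,\mu_Y$ and the variances are $\sigma_X^2,\sigma_Y^2>0$. We call $S$ a *grid* if $S=S_X\times S_Y$ and both factors contain $\pm1$. Any pair of rating scales has this form after an affine rescaling, and all moments below refer to that rescaling. The corners $\pm(1,1)$ are *concordant*, and the corners $\pm(1,-1)$ are *discordant*.

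**Assumption 1.** Both variables have positive variance under every $G\in\mathcal F$.

This is automatic if $\kappa<1$, and hence for the Huber class. It also holds if every category of $X$ and of $Y$ has probability below $1-\varepsilon$.

Put $\rho^+=\max_{G\in\mathcal F}T(G)$ and $\rho^-=\min_{G\in\mathcal F}T(G)$. The maximum upward and downward biases are $B^\pm=\rho^\pm-\rho$. We state results for $\rho^+$. Those for $\rho^-$ follow by reversing the sign of the second coordinate in $S$, $F$ and $A$.

The influence function of $T$ at $G$ is
$$\operatorname{IF}_G(x,y)=\tilde x\tilde y-\tfrac12T(G)(\tilde x^2+\tilde y^2),\tag{2}$$
where $\tilde x,\tilde y$ are standardized under $G$ (Devlin et al., 1975).

### 3.3 Main Results

The worst cases are built from the following distributions. Proofs are collected in Appendix A.

**Definition 2 (Greedy distribution).** For $\varphi:S\to\mathbb R$, define the gain of a cell by $g(z)=\max_{z'\in A(z)}\varphi(z')-\varphi(z)$. Visit the cells in order of decreasing gain. Take mass $\kappa f(z)$ from each, stopping as soon as the total reaches $\varepsilon$, and move it to a maximizer of $\varphi$ in $A(z)$. Break all ties by a fixed ordering of $S$. Denote the result by $G_\varphi$, and call it *greedy* if $\varphi$ is a polynomial of degree at most two.

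By Lemma A.1, the number $h(\varphi):=\mathbb E_{G_\varphi}[\varphi]$ is given by
$$h(\varphi)=\mathbb E_F[\varphi]+\min_{\theta\in\mathbb R}\big\{\varepsilon\theta+\kappa\,\mathbb E_F[(g-\theta)_+]\big\}.\tag{3}$$

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Put $\varphi(x,y)=(1-r^2)(y-b)^2-(y-\alpha-\beta x)^2$ and*
$$\Lambda(r)=\begin{cases}\displaystyle\sup_{\alpha\in\mathbb R,\ \beta\ge0}\ \inf_{b\in\mathbb R}\ h(\varphi)&\text{if }0<r\le1,\\[2mm] \displaystyle\sup_{b\in\mathbb R}\ \inf_{\alpha\in\mathbb R,\ \beta\le0}\ h(-\varphi)&\text{if }-1\le r\le0.\end{cases}$$
*Then $\rho^+\ge r$ if and only if $\Lambda(r)\ge0$. Thus $B^+=\max\{r\in[-1,1]:\Lambda(r)\ge0\}-\rho$.*

*(b) The value $\rho^+$ is attained by a mixture of at most three greedy distributions, and of at most two if $\rho^+\ge0$. The number of greedy distributions is bounded by a polynomial in $|S|$. For rational data and rational $r$, one can decide in polynomial time whether $\rho^+\ge r$.*

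*(c) Let the class be unrestricted, and let $G=F-R+\varepsilon H$ attain $\rho^+$. Then $H$ is concentrated on the maximizers of $\operatorname{IF}_G$ in $S$, and there is a $\theta$ such that $R=\kappa f$ where $\operatorname{IF}_G<\theta$ and $R=0$ where $\operatorname{IF}_G>\theta$. If $S$ is a grid and $\rho^+\le0$, then $H$ is concentrated on the concordant corners.*

*Moreover, let $n_H$ count the atoms of $H$, and let $n_R$ count the cells with $0<R(z)<\kappa f(z)$. Some maximizer satisfies*
$$n_H+\max\{n_R,1\}\le\begin{cases}3&\text{if }\rho^+\ge0,\\4&\text{if }\rho^+<0.\end{cases}\tag{4}$$
*Neither constant can be lowered, even for grids.*

The polynomial in (b) has high degree, and we make no claim about practical running time.

**Remark 1.** Total variation distance is symmetric. Apply Theorem 1 to the replacement class around an *observed* distribution that satisfies Assumption 1. Then $[\rho^-,\rho^+]$ is exactly the set of true correlations compatible with a share of at most $\varepsilon$ of inaccurate respondents. All intermediate values occur because the class is convex and $T$ is continuous on it.

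Under selection, the maximum bias generally depends on the whole table. The next result involves only moments. It is a counterpart, under selection, of the formula of Raymaekers & Rousseeuw (2021).

**Theorem 2.** *Let Assumption 1 hold, and suppose that $\sigma_X=\sigma_Y=\sigma$ and $\mu_X=-\mu_Y$. Put $m=|\mu_X|$ and $\delta=\varepsilon^2+2\varepsilon m$. Suppose that $\delta<\sigma^2$ and that*
$$r=\frac{\rho\sigma^2+2\varepsilon+\delta}{\sigma^2-\delta}\qquad\text{satisfies}\qquad\frac{1-r}{1+r}\ge\min\Big\{1,\frac{3(\varepsilon+m)^2}{\varepsilon}\Big\}.\tag{5}$$
*Then $\rho^+\le r$, that is,*
$$B^+\le\frac{2\varepsilon+(1+\rho)\delta}{\sigma^2-\delta}.$$
*Equality holds if $S$ is a grid, the class is unrestricted, and $\kappa f(z_0)\ge\varepsilon$, where $z_0$ is the discordant corner farther from $(\mu_X,\mu_Y)$, or either one if $m=0$.*

Condition (5) always holds when $r\le0$. For centered variables it also holds when $r\le(1-3\varepsilon)/(1+3\varepsilon)$. After reflection, the theorem covers the attenuation of a positive correlation between items with equal means and variances. In that case, if $\delta<\sigma^2$,
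$$\rho^-\ge\frac{\rho\sigma^2-2\varepsilon-\delta}{\sigma^2-\delta}$$
whenever the right-hand side is nonnegative.

We next specialize Theorem 1 to the setting of Welz et al. (2023). For cells $z,z'$ and $p\in[0,1]$, let $e_p=pz+(1-p)z'-(\mu_X,\mu_Y)$, viewed as a column vector. With $\Sigma$ the covariance matrix of $F$, put
$$\Sigma(p)=(1-\varepsilon)\Sigma+\varepsilon(1-\varepsilon)e_pe_p^\top+\varepsilon p(1-p)(z-z')(z-z')^\top .$$

**Corollary 1.** *For the Huber class on a grid,*
$$\rho^+=\max_{z,z'\in S}\ \max_{0\le p\le1}\frac{\Sigma_{12}(p)}{\sqrt{\Sigma_{11}(p)\Sigma_{22}(p)}}.$$
*If $|\rho|<1$, the inner maximum is attained at $0$, at $1$, or at a root of $2\Sigma_{12}'(p)D(p)-\Sigma_{12}(p)D'(p)$, where $D(p)=\det\Sigma(p)$. This polynomial has degree at most three.*

The interior cells cannot be omitted. On the equally spaced $5\times5$ grid, let $F$ have the two atoms $(-\frac12,0)$ and $(\frac12,\frac12)$. The line through them contains no other cell, so every $H$ that attains $\rho^+=1$ avoids the boundary.

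In our units, Theorem 1 of Welz et al. (2023) asserts that $\rho^+=\rho_0$ for the Huber class with $\varepsilon\le1/2$, where
$$\rho_0=\frac{(1-\varepsilon)(\rho\sigma_X\sigma_Y+\varepsilon\mu_X\mu_Y)+\varepsilon}{\sqrt{(1-\varepsilon)(\sigma_X^2+\varepsilon\mu_X^2)+\varepsilon}\ \sqrt{(1-\varepsilon)(\sigma_Y^2+\varepsilon\mu_Y^2)+\varepsilon}}.$$
This is the correlation produced by splitting $H$ evenly between the concordant corners, so $\rho_0\le\rho^+$. Their argument for the reverse inequality sets the means of $H$ to zero in order to maximize its variances. However, those means also enter the correlation through cross terms.

**Proposition 1.** *Consider the Huber class on a grid. We have $\rho^+>\rho_0$ for all but at most two $\varepsilon\in(0,1)$, unless*

1. *$\mu_X=\mu_Y=0$, or*
2. *$\mu_X=-\mu_Y$ and $\sigma_X=\sigma_Y$, or*
3. *$X=Y$ almost surely.*

*In the first two cases, $\rho^+=\rho_0$ whenever $\rho_0\le0$.*

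We now ask how much contamination erases a correlation.

**Definition 3 (Reversal values).** For $\rho>0$, let $\varepsilon_{\rm Hub}$ and $\varepsilon_{\rm rep}$ be the smallest $\varepsilon$ for which the Huber class and the replacement class, respectively, contain a $G$ with $\operatorname{Cov}_G[X,Y]\le0$.

This definition does not need Assumption 1. By (6) below, mixing such a $G$ with arbitrarily little mass on both discordant corners makes the correlation well defined and negative. For $X=Y$, the reversal values are therefore breakdown values in the sense of Capéraà & Guillem (1997).

Attach to each corner $(i,j)\in\{-1,1\}^2$ the *weight* $\mathbb E_F[(1+iX)(1+jY)]/4$. Let $p_1\ge p_2$ be the concordant weights and $q_1\ge q_2$ the discordant weights. They are nonnegative, sum to one, and satisfy
$$\operatorname{Cov}_F[X,Y]=4(p_1p_2-q_1q_2).\tag{6}$$
For $s\ge0$, define
$$\Phi(s)=\begin{cases}\sqrt{q_1(q_2+s)}&\text{if }s\le q_1-q_2,\\(q_1+q_2+s)/2&\text{otherwise.}\end{cases}$$

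**Proposition 2.** *Let $S$ be a grid and $\rho>0$.*

*(a) The odds $o=\varepsilon_{\rm Hub}/(1-\varepsilon_{\rm Hub})$ are the unique solution of $\Phi(o)^2=p_1p_2$, and $0<o\le1$.*

*(b) Let $s_0$ be the unique positive solution of $\Phi(s)^2=p_1(p_2-s)$. Then $\varepsilon_{\rm rep}\ge s_0$. Equality holds if $F$ has mass at least $s_0$ at a concordant corner of weight $p_2$.*

*(c) With $a=(1+\sqrt{1-o^2})/2$,*
$$\frac{o^2}{4}\le2(\sqrt a-a)\le\varepsilon_{\rm rep}\le\varepsilon_{\rm Hub}.$$
*For every $o\in(0,1]$, the middle inequality is an equality for some $F$.*

*(d) If $X=Y$ has quantile function $Q$, then $\varepsilon_{\rm rep}$ is the smallest $\varepsilon$ such that*
$$\min_{0\le u\le\varepsilon}\bigg\{\int_u^{u+1-\varepsilon}Q(t)^2\,dt-\Big(\int_u^{u+1-\varepsilon}Q(t)\,dt\Big)^2\bigg\}\le\varepsilon .$$

### 3.4 Results for Additive Variables

The mean scores $\overline X,\overline Y$ of two disjoint sets of items take values in a grid, so the preceding results apply to them. Theorem 1 also accommodates partial carelessness. Altering at most $j$ of $J$ items moves a rescaled score by at most $2j/J$, and imposing this limit through $A(z)$ gives a valid bound on the bias.

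**Corollary 2.** *Suppose that two rescaled scores have common mean $\mu$ and covariance $C>0$. Then*
$$\varepsilon_{\rm rep}\ge\sqrt{(1+|\mu|)^2+C}-(1+|\mu|).$$
*Equality holds if a concordant corner farthest from $(\mu,\mu)$ has at least this probability.*

## 4 Evaluation at Various Distributions

We use the three five-category distributions in Table 1 of Welz et al. (2023).

### 4.1 Breakdown Value

Table 1 evaluates Proposition 2(a) and (d) for $X=Y$. The expression in (d) is concave in $u$ as long as neither integration limit crosses a jump of $Q$, so only finitely many $u$ need checking. At the breakdown value, the minimum is attained at $u=0.15$ for the centered distribution and at $u=\varepsilon$ for the other two.

| Type | Category probabilities | $\varepsilon_{\rm Hub}$ | $\varepsilon_{\rm rep}$ |
|---|---|---|---|
| Centered | .15, .20, .30, .20, .15 | $2/7\approx0.286$ | $\sqrt{0.8}-0.7\approx0.194$ |
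| Agreeing | .10, .15, .20, .25, .30 | $8\sqrt2-11\approx0.314$ | $\sqrt{10.95}-3.1\approx0.209$ |
| Polarizing | .30, .175, .05, .175, .30 | $11/27\approx0.407$ | $3\sqrt3/4-1\approx0.299$ |

Table 1: Breakdown values without and with selection.

In these examples, selection lowers the breakdown value by roughly a quarter to a third.

### 4.2 Maximum Bias Curves

Take two independent agreeing items, each with mean $1/4$ and variance $7/16$, and the Huber class with $\varepsilon=0.1$. Then $\rho_0=169/799\approx0.212$, whereas $\rho^+=5/19\approx0.263$.

To verify the latter value, write the contaminated covariance matrix as $0.9\cdot\frac7{16}I+0.1K$. The matrix $K$ is positive semidefinite, and its diagonal entries are at most
$$\max_{|\nu|\le1}\big\{1-\nu^2+0.9(\nu-\tfrac14)^2\big\}=0.9\cdot\tfrac{25}{16}.$$
Hence the correlation is at most $2.5/9.5$, and $H=\Delta_{(-1,-1)}$ attains this value.

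Now take two independent polarizing items and $\varepsilon=0.05$. For the Huber class, the same argument gives $\rho^+=\rho_0=16/225\approx0.071$. Each corner has probability $0.09$, so Theorem 2 gives $\rho^+=41/274\approx0.150$ for every unrestricted class with $\kappa\ge5/9$. Here selection more than doubles the largest spurious correlation.

## A Proofs

### A.1 Useful Lemmata

**Lemma A.1.** *We have $h(\varphi)=\max_{G\in\mathcal F}\mathbb E_G[\varphi]$, and (3) holds.*

*Proof.* For every plan and every $\theta$,
$$\mathbb E_G[\varphi]-\mathbb E_F[\varphi]\le\sum_zR(z)g(z)\le\varepsilon\theta+\kappa\,\mathbb E_F[(g-\theta)_+].$$
Both inequalities are equalities when $G=G_\varphi$ and $\theta$ is the gain of the last cell used. □

Let $\mathcal M\subset\mathbb R^5$ be the set of vectors $\mathbb E_G[(X,Y,X^2,XY,Y^2)]$ with $G\in\mathcal F$. It is an affine image of the set of plans, and hence a polytope. Under Assumption 1, $T$ is a smooth function on it.

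**Lemma A.2.** *Let Assumption 1 hold, and let $\mathcal P$ be a polytope with an affine map onto $\mathcal M$. Then $T$, viewed as a function on $\mathcal P$, attains its maximum on a face of dimension at most two. If $\rho^+\ge0$, it does so on a face of dimension at most one.*

*Proof.* Among all maximizers, choose a point $\xi$ whose smallest containing face has the least dimension, say $d$. Let $\tilde X,\tilde Y$ be standardized at $\xi$, and keep this standardization fixed. Put $U=\tilde X+\tilde Y$, $V=\tilde X-\tilde Y$, and
$$\Psi=(1-\rho^+)\operatorname{Var}U-(1+\rho^+)\operatorname{Var}V
=4\operatorname{Cov}[\tilde X,\tilde Y]-2\rho^+(\operatorname{Var}\tilde X+\operatorname{Var}\tilde Y).$$
Then $\Psi(\xi)=0$.

Consider a maximal segment through $\xi$ in its face along which $\mathbb E[U]$ is constant. On it, $\operatorname{Var}U$ is affine and $\operatorname{Var}V$ is concave, so $\Psi$ is convex. At one endpoint $\xi'$, which lies in a smaller face, we therefore have
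$$\operatorname{Cov}[\tilde X,\tilde Y]\ge\rho^+\,\frac{\operatorname{Var}\tilde X+\operatorname{Var}\tilde Y}{2}.\tag{A.1}$$

Suppose that $\rho^+\ge0$ and $d\ge2$. Such a segment exists because its direction must satisfy only one linear condition. By (A.1) and the inequality of arithmetic and geometric means, $T(\xi')\ge\rho^+$. This contradicts the choice of $\xi$.

Suppose that $d\ge3$, with $\rho^+$ of either sign. We may then keep both $\mathbb E[U]$ and $\mathbb E[UV]$ constant. Both vanish at $\xi$, so $\operatorname{Var}\tilde X-\operatorname{Var}\tilde Y=\operatorname{Cov}[U,V]=0$ along the segment. Again (A.1) gives $T(\xi')\ge\rho^+$, a contradiction. □

**Lemma A.3.** *Let $S$ be a grid and fix $R$ in (1). The covariance of $G$ is maximized by some $H$ on the concordant corners, and minimized by some $H$ on the discordant corners.*

*Proof.* Replace $H$ by the distribution on the four corners whose probabilities are the weights of $H$. This does not change the weights of $G$. By (6), applied to $G$, moving mass from a discordant to a concordant corner cannot decrease the covariance. The reverse move cannot increase it. □

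### A.2 Proof of Theorem 1

**Part (a).** Write $T_+=\max\{T(G),0\}$ and $T_-=\max\{-T(G),0\}$. Least squares with a sign constraint gives
$$\min_{\alpha\in\mathbb R,\ \pm\beta\ge0}\mathbb E_G[(Y-\alpha-\beta X)^2]=(1-T_\pm^2)\operatorname{Var}_GY.$$
Also, $\min_b\mathbb E_G[(Y-b)^2]=\operatorname{Var}_GY$. Consequently,
$$\begin{aligned}
\sup_{\alpha\in\mathbb R,\,\beta\ge0}\ \inf_b\ \mathbb E_G[\varphi]&=(T_+^2-r^2)\operatorname{Var}_GY,\\
\sup_b\ \inf_{\alpha\in\mathbb R,\,\beta\le0}\ \mathbb E_G[-\varphi]&=(r^2-T_-^2)\operatorname{Var}_GY.
\end{aligned}$$
For $r>0$, the first expression is nonnegative exactly when $T(G)\ge r$. For $r\le0$, the same is true of the second.

Both expressions are continuous in $G$, so they attain their maxima on $\mathcal F$. The maximum over $G$ commutes with the outer supremum. It also commutes with the inner infimum by the minimax theorem (Sion, 1958): $\mathcal F$ is compact and convex, and the expectation is continuous, affine in $G$, and convex in the inner variables, which range over a convex set. By Lemma A.1, the maximum of the relevant expression is therefore $\Lambda(r)$.

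**Part (b).** Each vertex of $\mathcal M$ is the unique maximizer of a linear functional, that is, of $\mathbb E_G[\varphi]$ for some polynomial $\varphi$ of degree at most two. By Lemma A.1, the vertex is the moment vector of $G_\varphi$. A point on a face of dimension $d$ is a convex combination of at most $d+1$ vertices. The first assertion now follows from Lemma A.2 with $\mathcal P=\mathcal M$.

The distribution $G_\varphi$ is determined by the signs of
$$\varphi(z_1)-\varphi(z_2)-\varphi(z_3)+\varphi(z_4),\qquad z_1,\dots,z_4\in S.$$
These are $|S|^4$ linear forms in the five nonconstant coefficients of $\varphi$. A family of $n$ linear forms on $\mathbb R^5$ has $O(n^5)$ sign vectors. They can be listed in polynomial time by adding one form at a time and testing feasibility by linear programming.

For each triple of greedy distributions, the condition $T\ge r$ on their mixtures is a fixed Boolean combination of polynomial inequalities of bounded degree in two variables. Its feasibility is decidable in time polynomial in the bit length of the coefficients (Renegar, 1992).

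**Part (c).** For $G'\in\mathcal F$, the derivative of $T((1-s)G+sG')$ at $s=0$ is $\mathbb E_{G'}[\operatorname{IF}_G]-\mathbb E_G[\operatorname{IF}_G]$. It is nonpositive when $G$ is a maximizer. Since $R$ and $H$ vary independently in (1), $H$ maximizes $\mathbb E_H[\operatorname{IF}_G]$ and $R$ minimizes $\sum_zR(z)\operatorname{IF}_G(z)$. This gives the stated form of $H$ and $R$.

Let $S$ be a grid and $s=-\rho^+\in[0,1]$. In standardized coordinates, $\operatorname{IF}_G=uv+s(u^2+v^2)/2$. The extreme coordinates satisfy $u_-<0<u_+$ and $v_-<0<v_+$. Among cells with $u,v\ge0$, the unique maximizer is $(u_+,v_+)$. Among cells with $u,v\le0$, it is $(u_-,v_-)$. If $uv<0$, we may assume by symmetry that $u\ge-v>0$. Replacing $v$ by $v_+$ then increases $\operatorname{IF}_G$ by
$$(v_+-v)\big(u+s(v_++v)/2\big)>0.$$
Hence only concordant corners can maximize $\operatorname{IF}_G$.

In the polytope of pairs $(R,H)$, the smallest face containing a given pair has dimension $(n_H-1)+\max\{n_R-1,0\}$. Lemma A.2 yields (4).

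**Sharpness of the constant 3.** Take the Huber class on a grid, with zero means, common variance $\sigma^2$ and $\rho=0$. A single atom at $(x,y)$ gives correlation
$$\frac{\varepsilon xy}{\sqrt{(\sigma^2+\varepsilon x^2)(\sigma^2+\varepsilon y^2)}}\le\frac{\varepsilon}{\sigma^2+\varepsilon}<\rho_0.$$
Thus every maximizer has $n_H\ge2$.

**Sharpness of the constant 4.** Take the replacement class on $\{-1,0,1\}^2$ with $\varepsilon=0.05$, $f(-1,1)=0.8$ and $f(1,0)=f(0,-1)=0.1$. Let $G^*$ remove $0.025$ from each of the two light cells and add $0.025$ to each concordant corner. With $U=X+Y$ and $V=X-Y$, we have under $G^*$
$$\mathbb E[U]=\mathbb E[UV]=0,\qquad\mathbb E[U^2]=0.35,\qquad\operatorname{Var}V=1.2475.$$
Put $\lambda=1.2475/0.35\in(3.5,3.6)$. Then $T(G^*)=(1-\lambda)/(1+\lambda)<0$.

For any $G\in\mathcal F$, the mean $b=\mathbb E_G[V]$ lies in $[-1.55,-1.2]$. The function $\psi=(V-b)^2-\lambda U^2$ equals $b^2-4\lambda<-\lambda$ at the concordant corners and is at least $-\lambda$ at all other cells. Its common value at the light cells exceeds its value at $(-1,1)$ by $-3-6b-\lambda>0$. Therefore
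$$\operatorname{Var}_GV-\lambda\operatorname{Var}_GU\ge\mathbb E_G[\psi]\ge\mathbb E_{G^*}[\psi]\ge0 .$$
In particular, the covariance of $G$ is negative, and
$$T(G)\le\frac{\operatorname{Var}_GU-\operatorname{Var}_GV}{\operatorname{Var}_GU+\operatorname{Var}_GV}\le T(G^*).$$

Equality requires that $R$ is concentrated on the light cells, that $H$ is concentrated on the concordant corners, and that $\mathbb E_G[U]=\operatorname{Cov}_G[U,V]=0$. Then $\mathbb E_G[UV]=0$ forces equal removal from the light cells, and $\mathbb E_G[U]=0$ forces equal masses at the corners. The unique maximizer thus has $n_H=n_R=2$. □

### A.3 Proof of Theorem 2

After changing both signs if necessary, $\mu_X=m$. Put $U=(X+Y)/2$ and $V=(X-Y)/2$, so that $|U|+|V|\le1$ on $S$. Under $F$, these variables are uncorrelated, with means $0$ and $m$ and variances $u=\sigma^2(1+\rho)/2$ and $v=\sigma^2(1-\rho)/2$. Direct calculation gives $r>-1$ and
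$$\lambda:=\frac{1-r}{1+r}=\frac{v-\varepsilon-\delta}{u+\varepsilon}.$$
Fix $G\in\mathcal F$ and write $G=F+\varepsilon(H-P)$, where $H$ and $P$ are distributions on $S$.

**Case 1: $\lambda\ge1$.** Let $b=\mathbb E_G[V]\in[-1,1]$ and $\psi=(V-b)^2-\lambda U^2$. On $S$ we have $\psi\le(1+|b|)^2$ and
$$\psi\ge b^2-2|V|+V^2-\lambda(1-|V|)^2=b^2-1-(\lambda-1)(1-|V|)^2\ge b^2-\lambda.$$
Therefore
$$\operatorname{Var}_GV-\lambda\operatorname{Var}_GU\ge\mathbb E_G[\psi]\ge v+(b-m)^2-\lambda u-\varepsilon(1+2|b|+\lambda).$$
Since $(b-m)^2-2\varepsilon|b|\ge-\varepsilon^2-2\varepsilon m=-\delta$, the right-hand side is at least $v-\varepsilon-\delta-\lambda(u+\varepsilon)=0$. Equivalently,
$$\operatorname{Cov}_G[X,Y]\le r\,\frac{\operatorname{Var}_GX+\operatorname{Var}_GY}{2}.$$
As $r\le0$, this implies $T(G)\le r$.

**Case 2: $\lambda<1$.** Put $c=\varepsilon+m$. By (5), $3c\le3c^2/\varepsilon\le\lambda<1$. Hence $\varepsilon\le c<1/3$ and $0<r<1$.

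Fix $t=(\operatorname{Var}_GY/\operatorname{Var}_GX)^{1/2}$, and define the functional
$$\Gamma=\operatorname{Cov}[X,Y]-\tfrac r2\big(t\operatorname{Var}X+t^{-1}\operatorname{Var}Y\big).$$
It suffices to show that $\Gamma(G)\le0$. Let
$$k=1+\tfrac r2(t+t^{-1}),\qquad\gamma=\frac{r(t-t^{-1})}{2k},\qquad W=V+\gamma U.$$
Then $k\ge1+r$ and $|\gamma|<1$, so $|W|\le1$ on $S$. Completing the square gives
$$\Gamma=k\Big(\frac{1-r^2}{k^2}\operatorname{Var}U-\operatorname{Var}W\Big),\qquad0<\frac{1-r^2}{k^2}\le\lambda.\tag{A.2}$$

For any linear function $L$ of $(X,Y)$ with $\ell=\mathbb E_F[L]$,
$$\operatorname{Var}_GL-\operatorname{Var}_FL=\varepsilon\Big(\mathbb E_H[(L-\ell)^2]-\mathbb E_P[(L-\ell)^2]-\varepsilon\big(\mathbb E_H[L]-\mathbb E_P[L]\big)^2\Big).$$
Write $\nu_U=\mathbb E_H[U]$, $\nu_W=\mathbb E_H[W]$, $d=1-\mathbb E_H[U^2]$ and $w=\mathbb E_H[W^2]^{1/2}$.

For $L=U$, use $\mathbb E_P[U^2]\ge\mathbb E_P[U]^2$ and $\min_s\{s^2+\varepsilon(\nu_U-s)^2\}=\varepsilon\nu_U^2/(1+\varepsilon)$. This yields
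$$\operatorname{Var}_GU-\operatorname{Var}_FU\le\varepsilon\big(1-d-\tfrac34\varepsilon\nu_U^2\big).$$
The right-hand side is nonnegative because $\nu_U^2\le1-d$.

For $L=W$, use $\ell=m$, $|W|\le1$ and $\nu_W^2\le w^2$. This yields
$$\begin{aligned}\operatorname{Var}_GW-\operatorname{Var}_FW&\ge\varepsilon\big(w^2-1-2m(1+|\nu_W|)-\varepsilon(1+|\nu_W|)^2\big)\\&\ge-\varepsilon-\delta+\varepsilon\big(\tfrac23w^2-2c|\nu_W|\big).\end{aligned}$$

Substitute these bounds into (A.2), and use $\lambda\ge3c$ and $\lambda\varepsilon\ge3c^2$. We obtain
$$\Gamma(G)\le\Gamma(F)+k(\varepsilon+\delta+\varepsilon\lambda)-k\varepsilon\,\Theta,\tag{A.3}$$
where
$$\Theta=3cd+\tfrac94c^2\nu_U^2+\tfrac23w^2-2c|\nu_W|.$$

We claim that $\Theta\ge0$. If $d\ge1/6$, this follows from
$$\tfrac23w^2-2c|\nu_W|\ge\tfrac23w^2-2cw\ge-\tfrac32c^2\ge-\tfrac c2\ge-3cd.$$
If $d<1/6$, eliminate $\gamma$ from $\nu_W=\mathbb E_H[V]+\gamma\nu_U$ and $\mathbb E_H[UW]=\mathbb E_H[UV]+\gamma(1-d)$. The result is
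$$(1-d)\nu_W=\nu_U\mathbb E_H[UW]+\mathbb E_H\big[V(1-d-\nu_UU)\big].$$
The last integrand is at most $(1-|U|)(1+|U|)$ in absolute value, so its expectation is at most $d$ in absolute value. Also $|\mathbb E_H[UW]|\le w\sqrt{1-d}$. Hence
$$2c|\nu_W|\le2c\sqrt{6/5}\,|\nu_U|w+\tfrac{12}5cd\le\tfrac94c^2\nu_U^2+\tfrac8{15}w^2+\tfrac{12}5cd,$$
which proves the claim.

Finally, $\Gamma(F)=\sigma^2(1+\rho)-k\sigma^2$, and the definition of $r$ gives
$$(1+r)(\sigma^2-\varepsilon-\delta-\varepsilon\lambda)=\sigma^2(1+\rho).$$
Thus (A.3) implies $\Gamma(G)\le\sigma^2(1+\rho)\big(1-k/(1+r)\big)\le0$.

**Equality.** Remove mass $\varepsilon$ from $z_0$ and split it evenly between the concordant corners. Then $U$ and $V$ remain uncorrelated, and their variances become $u+\varepsilon$ and $v-\varepsilon-\delta$. Both $X$ and $Y$ have variance $\sigma^2-\delta$, and their covariance is $\rho\sigma^2+2\varepsilon+\delta$. □

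### A.4 Proof of Corollary 1

By Theorem 1(c), some maximizing $H$ has at most two atoms, whatever the sign of $\rho^+$. The covariance matrix for $H=p\Delta_z+(1-p)\Delta_{z'}$ is $\Sigma(p)$.

Let $d=z-z'\ne0$. For a suitable vector $w$,
$$\Sigma(p)=\Sigma(0)+p(dw^\top+wd^\top)-\varepsilon^2p^2dd^\top.\tag{A.4}$$
In an orthonormal basis whose first vector is parallel to $d$, the entries $(1,1)$, $(1,2)$ and $(2,2)$ have degrees at most $2$, $1$ and $0$. So $D$ has degree at most two. If $|\rho|<1$, then $D>0$ on $[0,1]$ and $T/\sqrt{1-T^2}=\Sigma_{12}/\sqrt D$. Differentiating this ratio gives the stated polynomial. □

### A.5 Proof of Proposition 1

Put $\eta=1-\varepsilon$, $x=\mu_X$, $y=\mu_Y$, and
$$a_X=1-\mathbb E_F[X^2],\quad a_Y=1-\mathbb E_F[Y^2],\quad e_X=\mathbb E_F[X^2-XY],\quad e_Y=\mathbb E_F[Y^2-XY].$$
Let $G_p=\eta F+\varepsilon\big(p\Delta_{(1,1)}+(1-p)\Delta_{(-1,-1)}\big)$. At $p=1/2$, the variances are
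$$V_X=1-\eta a_X-\eta^2x^2,\qquad V_Y=1-\eta a_Y-\eta^2y^2,$$
and the covariance $C$ satisfies
$$V_X-C=\eta\big(e_X-\eta x(x-y)\big),\qquad V_Y-C=\eta\big(e_Y+\eta y(x-y)\big).$$
By (2), the derivative of $T(G_p)$ at $p=1/2$ equals $-2\varepsilon\eta^2N(\eta)/(V_XV_Y)^{3/2}$, where
$$N(\eta)=x\big(e_X-\eta x(x-y)\big)V_Y+y\big(e_Y+\eta y(x-y)\big)V_X.$$
Thus $\rho^+=\rho_0$ requires $N(\eta)=0$. The cubic terms of $N$ cancel, so $N$ has at most two roots unless it vanishes identically.

Suppose that $N\equiv0$ and $(x,y)\ne(0,0)$. The constant term gives $xe_X+ye_Y=0$, so $(e_X,e_Y)=(yw,-xw)$ for some $w$. Hence $a_Y-a_X=e_X-e_Y=(x+y)w$. The coefficients of $\eta$ and $\eta^2$ then give
$$(x+y)\big(xyw^2+(x-y)^2\big)=0,\qquad(x^2-y^2)(xa_Y-ya_X)=0.$$
There are three possibilities.

- If $x=-y$, then $a_X=a_Y$, which is case 2.
- If $x=y$, then $w=0$ and $\mathbb E_F[(X-Y)^2]=e_X+e_Y=0$, which is case 3.
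- Otherwise $xy<0$, $w\ne0$ and $xa_Y=ya_X$. Since $a_X,a_Y\ge0$, both vanish. This contradicts $a_Y-a_X=(x+y)w\ne0$.

For the last assertion, note that $N\equiv0$ in cases 1 and 2, and let $\rho_0\le0$. By (A.4), the covariance and both variances of $G_p$ are concave in $p$. So is
$$\operatorname{Cov}_{G_p}[X,Y]-\rho_0\sqrt{\operatorname{Var}_{G_p}X\operatorname{Var}_{G_p}Y}.$$
This function and its derivative vanish at $p=1/2$. Hence $T(G_p)\le\rho_0\le0$ for all $p$. Lemma A.3 gives $\rho^+\le0$, and Theorem 1(c) then gives $\rho^+=\max_pT(G_p)=\rho_0$. □

### A.6 Proof of Proposition 2

Observe that $\Phi(s)^2$ is the maximum of $(q_1+s_1)(q_2+s_2)$ over $s_1,s_2\ge0$ with $s_1+s_2=s$. Adding equal amounts to both factors shows that
$$\Phi(s+s')\ge\Phi(s)+s'/2\qquad(s,s'\ge0).\tag{A.5}$$
In particular, the continuous function $\Phi$ is strictly increasing and satisfies $\Phi(s)\ge s/2$. Since $\Phi(0)^2<p_1p_2$, the equations in (a) and (b) have unique positive solutions.

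**Part (a).** By Lemma A.3 and (6), the least covariance in the Huber class is
$$4(1-\varepsilon)^2\Big(p_1p_2-\Phi\big(\tfrac{\varepsilon}{1-\varepsilon}\big)^2\Big).$$
This identifies $o$. Moreover,
$$o\le2\Phi(o)=2\sqrt{p_1p_2}\le2\sqrt{p_1(1-p_1)}\le1.\tag{A.6}$$

**Part (b).** Removing $R$ lowers the concordant weights by amounts $r_1\le p_1$ and $r_2\le p_2$ with $r_1+r_2\le\varepsilon$. Their product under $G$ is therefore at least
$$(p_1-r_1)(p_2-r_2)\ge p_1(p_2-\varepsilon).$$
The product of the discordant weights under $G$ is at most $\Phi(\varepsilon)^2$. By (6), the covariance is positive whenever $\varepsilon<s_0$. Under the mass condition, both bounds are attained at $\varepsilon=s_0$ by moving mass $s_0$ from the stated corner to the discordant corners, split optimally.

**Part (c).** The Huber class is contained in the replacement class, so $\varepsilon_{\rm rep}\le\varepsilon_{\rm Hub}$. Since $o^2=4a(1-a)$ and $a\ge1/2$, (A.6) gives $p_1\le a$. Also, $\Phi(o)^2=\Phi(s_0)^2+p_1s_0$, so $s_0\le o$.

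The function $x\mapsto\sqrt{x^2+p_1s_0}-x$ is decreasing, and $\Phi(s_0)\ge s_0/2$. By (A.5),
$$o\le s_0+2\big(\Phi(o)-\Phi(s_0)\big)\le\sqrt{s_0^2+4p_1s_0}\le\sqrt{s_0^2+4as_0}.$$
Thus $(s_0+2a)^2\ge o^2+4a^2=4a$. Part (b) now gives $\varepsilon_{\rm rep}\ge2(\sqrt a-a)$. The first inequality in (c) follows from
$$o^2/4=(\sqrt a-a)\sqrt a\,(1+\sqrt a)\le2(\sqrt a-a).$$

For sharpness, let $X=Y\in\{-1,1\}$ with $\mathbb P[X=1]=a$. Then $p_1=a$, $p_2=1-a$ and $\Phi(s)=s/2$. The Huber odds equal $o$, and $s_0=2(\sqrt a-a)\le1-a$. Part (b) gives equality.

**Part (d).** Identify $L=F-R$ with a measure of mass $1-\varepsilon$ on the line. By Lemma A.3, we may take $H$ on the discordant corners. With $\nu=\mathbb E_H[X]$,
$$\operatorname{Cov}_G[X,Y]=\int x^2\,dL-\Big(\int x\,dL\Big)^2-\varepsilon+\varepsilon^2\nu^2,$$
so $\nu=0$ is optimal. Furthermore,
$$\int x^2\,dL-\Big(\int x\,dL\Big)^2=\min_b\Big\{\int(x-b)^2\,dL+\varepsilon b^2\Big\}.$$
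For each $b$, the last integral is minimized over $L$ by retaining the mass nearest to $b$. This mass can be chosen to correspond to a quantile interval $[u,u+1-\varepsilon]$. Minimizing over $L$ and $b$ proves the claim. □

### A.7 Proof of Corollary 2

Equal means imply $q_1=q_2$ and $p_1+q_1=(1+|\mu|)/2$. A concordant corner farthest from the mean has weight $p_2$. By (6), the equation in Proposition 2(b) becomes $s^2+2(1+|\mu|)s=C$, and its positive root is the stated bound. □
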